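# The Evaluation Cost of a Hierarchical Problem for W-Mappings

Claude

*Autonomous unpublished manuscript*

Yao, Cho, and Yang posed a hierarchical problem for all the finite $W$-mappings of nonexpansive mappings $T_1,T_2,\dots$ and identified it with the problem for the limit mapping. We show that the two problems differ, both in their solutions and in their cost. We count the evaluations of the $T_k$ that a deterministic method needs to reach residual $\varepsilon$ on normalized instances in an infinite-dimensional Hilbert space, when projections onto the constraint set are free. Let $p_k$ be the product of the first $k$ weights, and assume $p_k\to0$. For the limit problem, about $2p_k/\varepsilon$ evaluations of $T_k$ are necessary, and one algorithm attains this leading term for all $k$. For the problem as posed, order $p_1p_k/\varepsilon^2$ is necessary when $k\ge2$ and $p_k\ge100\varepsilon$. This is sharp up to logarithms for fixed weights bounded away from one. If $p_k\asymp k^{-s}$ with $0<s<1/2$, the total costs of the two problems have exact orders $\varepsilon^{-1/s}$ and $\varepsilon^{-2/s}$, respectively.

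## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $T:C\to C$ is a nonexpansive mapping with $F=\operatorname{Fix}(T)\neq\emptyset$. For a second nonexpansive mapping $S$, Moudafi and Maingé [1] and Moudafi [2] studied the hierarchical problem
$$\tilde x\in F,\qquad \langle S\tilde x-\tilde x,x-\tilde x\rangle\le0,\quad\forall x\in F. \tag{1.1}$$
In terms of the metric projection $P_F$, it reads $\tilde x=P_FS\tilde x$.

In 2012, Yao, Cho, and Yang [3] replaced $S$ by the whole sequence of $W$-mappings $W_n$ generated by nonexpansive mappings $T_k$ and weights $\xi_k$ (see (2.1)). Their problem is
$$\tilde x\in F,\qquad \langle W_n\tilde x-\tilde x,x-\tilde x\rangle\le0,\quad\forall x\in F,\ \forall n\ge1, \tag{1.2}$$
and their algorithm, with a contraction $Q$, is
$$x_{n+1}=\alpha_nW_nx_n+(1-\alpha_n)T(\beta_nQx_n+(1-\beta_n)x_n). \tag{1.3}$$
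Their proof treats (1.2) as equivalent to the problem for $W=\lim_nW_n$:
$$\tilde x\in F,\qquad \langle W\tilde x-\tilde x,x-\tilde x\rangle\le0,\quad\forall x\in F. \tag{1.4}$$
This equivalence fails (Example 2.2). We ask how well any algorithm can solve each of the two problems.

The closest quantitative results are the following. Lieder [5] proved that $N$ Halpern steps for one nonexpansive mapping give residual at most $2R/(N+1)$, where $R$ is the initial distance to a fixed point. Park and Ryu [6] showed that this is optimal, and Yoon, Kim, Suh, and Ryu [7] found further optimal methods. Applied to a truncation of $P_FW$, these methods evaluate every retained $T_k$ equally often.

Sliding methods [8, 9] evaluate the terms of a finite sum of monotone operators at different frequencies. For $n$ terms, the bound of Kovalev and Borodich [9] concerns a gap function and contains a factor $6^n$. Rates for hierarchical variational inequalities are given in [10], and weight-dependent rates for $W$-mappings with a common fixed point in [11]. We know of no earlier complexity bounds for (1.2).

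Put $p_k=\xi_1\cdots\xi_k$, assume $p_k\to0$, and let $K(\delta)$ be the number of $k\ge1$ with $p_k\ge\delta$. We consider deterministic methods with free access to $P_F$, on instances normalized by (2.2). The lower bounds assume $\dim H=\infty$. Our results for residual $\varepsilon$ are these.

1. Every method for (1.2) must, in the worst case, evaluate $T_k$ at least
$$\max\Big\{\frac{p_1p_k}{10^4\varepsilon^2}-1,\ \frac{K(100\varepsilon)-k}{2}\Big\}$$
times, for $2\le k\le K(100\varepsilon)$. Thus a mapping whose influence on the residual is only of order $\varepsilon$ can require order $1/\varepsilon$ evaluations. These bounds hold with $T=I$, so the error bound on $T$ assumed in [3] does not help.

2. An algorithm matches the first bound up to logarithms for fixed weights with $\sup_k\xi_k<1$. It matches the sum of the second bounds up to a constant when $p_k\asymp k^{-s}$ with $0<s<1/2$.

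3. Every method for (1.4) needs $2p_k/\varepsilon-1$ evaluations of $T_k$. For each $\zeta>0$, one algorithm uses at most $(2+\zeta)p_k/\varepsilon+O_\zeta(1)$ for all $k$, uniformly in the weights. For geometric weights this removes the logarithm from the cost $\varepsilon^{-1}\log(1/\varepsilon)$ of the truncated Halpern method and gives the exact leading constant.

## 2. Preliminaries

Fix $\xi_k\in(0,1)$ with $p_k\to0$, and put $p_0=1$ and $\lambda_k=p_k-p_{k+1}$. For nonexpansive mappings $T_k:C\to C$, the $W$-mappings [4] are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kT_kU_{n,k+1}+(1-\xi_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.1}$$
All of these mappings are nonexpansive. We write $T_0=P_F$.

An instance of (1.2) or (1.4) is *normalized* if it has a solution $x^*$ with
$$\|x^*\|\le1,\qquad \|T_kU_{n,k+1}x^*\|\le1\quad(1\le k\le n). \tag{2.2}$$
Condition (2.2) holds if $C$ lies in the unit ball, or if $x^*$ is a common fixed point of the $T_k$ of norm at most one.

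**Lemma 2.1** (cf. [4]). *If $x^*\in C$ satisfies (2.2), then for $m>n\ge k-1$ and $x\in C$,*
$$\|U_{m,k}x-U_{n,k}x\|\le\frac{p_{n+1}}{p_{k-1}}\big(1+\|x\|+\|x-x^*\|\big).$$
*Hence $U_{\infty,k}=\lim_nU_{n,k}$ and $W=U_{\infty,1}$ exist and are nonexpansive.*

*Proof.* By (2.1), the left side is at most $\xi_k\cdots\xi_{n+1}\|T_{n+1}U_{m,n+2}x-x\|$. By (2.2), $\|T_{n+1}U_{m,n+2}x\|\le1+\|x-x^*\|$. □

Every solution of (1.2) therefore solves (1.4). The converse is false.

**Example 2.2.** Let $C=\mathbb R^2$ and $\xi_k=1/2$, and let $T$ be the projection onto $[0,1]\times\{0\}$. Put $d_1=(-1,-1)$, $d_2=(2,-1)$, and
$$T_kx=x+\min\Big\{1,\frac{(20-\langle x,d_k\rangle)_+}{\|d_k\|^2}\Big\}d_k\quad(k=1,2),\qquad T_k=I\quad(k\ge3).$$
These mappings are nonexpansive and all fix $(0,-20)$. On $D=[0,1]\times[-1,0]$ we have $W_1x=x-(\frac12,\frac12)$ and $W_nx=x-(0,\frac34)$ for $n\ge2$. So only the origin solves (1.2), while all of $F$ solves (1.4).

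Take $Q\equiv x_0=(1,0)$, $W_0=I$, $\alpha_n=(n+16)^{-1/4}$, and $\beta_n=(n+16)^{-1/3}$. The iterates $(s_n,t_n)$ of (1.3) stay in $D$, and $t_n\to0$. For $n\ge2$ we have $1-s_{n+1}=(1-(1-\alpha_n)\beta_n)(1-s_n)$, so $x_n\to(1,0)$. All hypotheses of [3, Theorem 3.3] hold, but the limit does not solve (1.2).

We now fix the model of computation. A point $x\in C$ is an *$\varepsilon$-solution* of (1.2), respectively (1.4), if
$$\sup_{n\ge1}\|x-P_FW_nx\|\le\varepsilon,\qquad\text{respectively}\qquad\|x-P_FWx\|\le\varepsilon.$$
We always take $0<\varepsilon<p_1$.

A *method* knows $C$, $T$, $\varepsilon$, and the weights. It asks for finitely many values $T_kx$ with $k\ge1$ and $x\in C$, and then returns a point of $C$. Each decision is an arbitrary deterministic function of the previous answers. It is an *$\varepsilon$-method* if it returns an $\varepsilon$-solution on every normalized instance.

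We denote by $N_k$ the worst-case number of evaluations of $T_k$, and by $N$ the worst-case total. A method can be stopped before it exceeds a worst-case count, so we may assume that these counts are respected for arbitrary answers.

The next lemma is the resisting-oracle argument of Nemirovsky and Yudin [12]. With $b=1$ and $\theta(t)=t$, the mapping is essentially that of [6].

**Lemma 2.3.** *Let $H_0$ be an infinite-dimensional Hilbert space, $a\in\mathbb R$, and $b\in\{0,1\}$. Let $\theta:\mathbb R\to\mathbb R$ be nonexpansive with $\theta(0)=0$. For orthonormal $e_1,\dots,e_n$, the mapping*
$$Sv=(a-b\langle v,e_n\rangle)e_1+\sum_{i=1}^{n-1}\theta(\langle v,e_i\rangle)e_{i+1} \tag{2.3}$$
*is nonexpansive. Moreover, successive queries can be answered so that the following holds. After $j$ queries, for any $n>j$ and $v\in H_0$, the answers agree with a mapping (2.3) for which $\langle v,e_i\rangle=0$ whenever $i>j$.*

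*Proof.* Nonexpansiveness follows from Bessel's inequality. At the $l$th query $v_l$, choose a unit vector $e_l$ orthogonal to $v_1,\dots,v_l,e_1,\dots,e_{l-1}$, and answer $ae_1+\sum_{i<l}\theta(\langle v_l,e_i\rangle)e_{i+1}$. At the end, complete the orthonormal system with vectors orthogonal to $v,v_1,\dots,v_j$. Then $\langle v_l,e_i\rangle=0$ for $i\ge l$, so the $l$th answer is $Sv_l$. □

For a real symmetric $d\times d$ matrix $M$, and for $a\in\mathbb R^d$, $z\in H^d$, and $e\in H$, we write
$$M[z]=\sum_{i,j}M_{ij}\langle z_i,z_j\rangle,\qquad a^\top z=\sum_ia_iz_i,\qquad a\otimes e=(a_ie)_i.$$
The following is a recursive least squares update in which the matrix may be indefinite.

**Lemma 2.4.** *Let $\nu>0$, $M_-=M-\nu aa^\top$, and $M_+=M_-+\nu bb^\top$. Suppose that $\det M_-\det M_+>0$. For a nonexpansive $S:H\to H$ and $c\in H^d$, put*
$$e=S(a^\top c)-b^\top c,\qquad c_+=c+\nu(M_+^{-1}b)\otimes e.$$
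*Then $M_+[z-c_+]\le M[z-c]$ whenever $b^\top z=S(a^\top z)$.*

*Proof.* For $w=z-c$ we have $\|b^\top w-e\|\le\|a^\top w\|$. Completing the square gives
$$M[w]\ge M_-[w]+\nu\|b^\top w-e\|^2=M_+[z-c_+]+\nu(1-\nu b^\top M_+^{-1}b)\|e\|^2.$$
Finally, $1-\nu b^\top M_+^{-1}b=\det M_-/\det M_+>0$. □

The last lemma provides the evaluation schedule for (1.4).

**Lemma 2.5.** *Let $0<\eta\le1/4$, $0<\mu<1$, and $K=K(\eta^2\mu)$. For a positive vector $\tau=(\tau_0,\dots,\tau_K)$, put*
$$m_k(\tau)=p_k^2\Big(\sum_{i=k}^K\frac{\lambda_i}{\tau_i}\Big)^{-1},\qquad A(\tau)=\mu+m_0(\tau),\qquad B(\tau)=\mu+\sum_{i=0}^K\lambda_i\tau_i.$$
*There are positive vectors $\tau^0\le\tau^1\le\dots\le\tau^J$ such that*

(i) *$\sum_km_k(\tau^0)\le\mu p_{K+1}/8$ and $A(\tau^J)\ge1$;*

(ii) *$1/A(\tau^{l-1})-1/B(\tau^l)<1$ for $1\le l\le J$;*

(iii) *for each $k$, the value $m_k(\tau^l)$ changes at most $\dfrac{1+2\eta}{(1-\eta)^2}\dfrac{p_k}{\mu}+L_\eta$ times, where $L_\eta$ depends only on $\eta$.*

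*Proof.* Write $\tau_i=\mu\phi_i/(1-\phi_i)$ with $\phi_i\in(0,1)$, and let $f(t)=t/(1+t)$. Then
$$1-\frac\mu{B(\tau)}=f\Big(\sum_i\frac{\lambda_i\phi_i}{1-\phi_i}\Big),\qquad \frac\mu{A(\tau)}=f\Big(\sum_i\frac{\lambda_i(1-\phi_i)}{\phi_i}\Big).$$
For $\psi\in(0,1)$, bound the concave function $f$ by its tangents at $\psi/(1-\psi)$ and $(1-\psi)/\psi$, respectively. Since $\sum_i\lambda_i\le1$, we obtain
$$1-\frac\mu{B(\tau)}\le\psi+\sum_i\lambda_i(\phi_i-\psi)+\sum_i\lambda_i\frac{(\phi_i-\psi)^2}{1-\phi_i}, \tag{2.4}$$
$$\frac\mu{A(\tau)}\le1-\psi-\sum_i\lambda_i(\phi_i-\psi)+\sum_i\lambda_i\frac{(\phi_i-\psi)^2}{\phi_i}. \tag{2.5}$$
By continuity, both inequalities also hold for $\psi=0$ and $\psi=1$.

Partition $\{0,\dots,K\}$ into the groups
$$I_j=\{k:(1+\eta)^{j-1}\le p_k/(\eta^2\mu)<(1+\eta)^j\},\qquad j\ge1,$$
and ignore the empty ones. Put
$$\Lambda_j=\sum_{k\in I_j}\lambda_k,\qquad n_j=\Big\lceil\frac{\Lambda_j}{(1-\eta)^2\mu}+\frac{10j^2}{\eta^2}\Big\rceil,\qquad \chi(t)=\frac1{1-\eta}\int_0^t\min\Big\{\frac r\eta,1,\frac{1-r}\eta\Big\}dr.$$
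Note that $\chi(1-t)=1-\chi(t)$.

Let $t$ run from $0$ to $1$. The coordinates $\phi_k$ with $k\in I_j$ start at $\chi(1/(2n_j))$. When $t=i/n_j$ with $1\le i<n_j$, they are raised to $\chi((2i+1)/(2n_j))$. Simultaneous changes are made one group at a time. This defines $\tau^1,\dots,\tau^J$. Choose $\tau^0\le\tau^1$ so small that the first part of (i) holds.

At any moment, a coordinate in $I_j$ equals $\chi(t')$, where $|t-t'|\le1/(2n_j)\le\min\{t',1-t'\}$. Put $w=\min\{t'/\eta,1\}$. Then $\chi'\le2w/(1-\eta)$ between $t$ and $t'$, and $\chi(t')\ge\eta w^2/(2(1-\eta))$. Together with the symmetry of $\chi$, this gives
$$\frac{(\chi(t')-\chi(t))^2}{\min\{\chi(t'),1-\chi(t')\}}\le\frac{2}{\eta(1-\eta)n_j^2}\le\frac3{\eta n_j^2}.$$
Thus, with $\psi=\chi(t)$,
$$\sum_i\lambda_i\frac{(\phi_i-\psi)^2}{\min\{\phi_i,1-\phi_i\}}\le\sum_j\frac{3\Lambda_j}{\eta n_j^2}\le\frac{3\eta\mu}{10}\sum_j\frac1{j^2}<\frac{\eta\mu}2. \tag{2.6}$$

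If $\tau^l$ arises by raising the group $I_j$, add (2.4) for $\tau^l$ to (2.5) for $\tau^{l-1}$. This yields
$$\frac\mu{A(\tau^{l-1})}-\frac\mu{B(\tau^l)}<\frac{\Lambda_j}{(1-\eta)n_j}+\eta\mu\le\mu,$$
which is (ii) for $l\ge2$.

For $\psi\in\{0,1\}$, the left side of (2.6) also bounds $\sum_i\lambda_i|\phi_i-\psi|$. Hence $1-\mu/B(\tau^1)<\eta\mu$ and $\mu/A(\tau^J)<\eta\mu$. Since $A(\tau^0)>\mu$, these give (ii) for $l=1$ and the rest of (i).

Finally, let $k\in I_j$. After the first step, $m_k$ changes only when one of $I_1,\dots,I_j$ is raised. Since $\sum_{i\le j}\Lambda_i\le(1+\eta)p_k$, the number of changes is at most
$$1+\frac{(1+\eta)p_k}{(1-\eta)^2\mu}+\frac{10j^3}{\eta^2}.$$
As $p_k/\mu\ge\eta^2(1+\eta)^{j-1}$, we have $1+10j^3/\eta^2\le\eta p_k/\mu+L_\eta$ for a suitable $L_\eta$. This proves (iii). □

## 3. Main Results

We begin with (1.2). Our first algorithm combines the shrinking projection method of Takahashi, Takeuchi, and Kubota [13] with a table of old values, in which the deeper mappings are updated less often.

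**Algorithm 3.1.** Let $\delta=\varepsilon/7$ and $K=K(\delta)$. Choose a nonincreasing function $h:(0,1]\to(0,1]$ with $\int_0^1\sqrt h\le\delta$. Let $h_k$ be the largest integer power of $2$ not exceeding $h(p_k)$. Put $\lambda_{n,k}=\lambda_k$ for $k<n$ and $\lambda_{n,n}=p_n$, so that $\sum_{k=0}^n\lambda_{n,k}=1$.

The table has an entry $(x_{n,k},y_{n,k})$ for each $1\le n\le K$ and $0\le k\le n$. To *refresh* an entry at $x$ is to set $x_{n,k}=x$ and
$$y_{n,k}=\begin{cases}T_nx,&k=n,\\ T_k(\xi_{k+1}y_{n,k+1}+(1-\xi_{k+1})x),&k<n.\end{cases}$$
The entries of a row are refreshed in order of decreasing $k$. Start with $C_0=C$, and for $j=0,1,\dots$ do the following.

1. Put $x_j=P_{C_j}0$. Refresh at $x_j$ all entries with $\lfloor\|x_j\|^2/h_k\rfloor\ne\lfloor\|x_{j-1}\|^2/h_k\rfloor$. If $j=0$, refresh all entries.
2. If $\|y_{n,0}-x_j\|\le2\delta$ for all $n\le K$, return $x_j$. Otherwise take the first $n$ for which this fails.
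3. If $\sum_k\lambda_{n,k}\|x_{n,k}-x_j\|^2>\delta^2$, refresh the whole row $n$ at $x_j$.
4. Put $C_{j+1}=\{z\in C_j:\|y_{n,0}-z\|^2\le\sum_k\lambda_{n,k}\|x_{n,k}-z\|^2\}$.

**Theorem 3.2.** *Algorithm 3.1 is an $\varepsilon$-method for (1.2). It satisfies $N_k=0$ for $k>K$, and*
$$N_k\le\frac{3K}{h(p_k)}+\frac4{\delta^2}\qquad(1\le k\le K). \tag{3.1}$$
*For a suitable choice of $h$,*
$$N_k\le147\,K\,\frac{p_k}{\varepsilon^2}\Big(2+\log\frac1{p_k}\Big)^2\qquad(1\le k\le K). \tag{3.2}$$

*Proof.* The $h_k$ are nondecreasing powers of $2$. So whenever an entry is refreshed, the entries with smaller $k$ in its row are refreshed after it. Hence the formula for $y_{n,k}$ holds after each step with $x=x_{n,k}$. Induction on $k$ gives
$$\|y_{n,0}-P_FW_nz\|\le\sum_k\lambda_{n,k}\|x_{n,k}-z\|,\qquad\forall z\in C. \tag{3.3}$$

The inequality in Step 4 is affine in $z$, so each $C_j$ is closed and convex. By (3.3) and Jensen's inequality, each $C_j$ contains $x^*$. Therefore $\|x_j\|\le1$, and the projection property gives
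$$\|x_j-x_i\|^2\le\|x_j\|^2-\|x_i\|^2\qquad(i\le j). \tag{3.4}$$
In particular, $\|x_{n,k}-x_j\|^2\le h_k$ after Step 1. Since $h$ is nonincreasing, (3.3) yields
$$\|y_{n,0}-P_FW_nx_j\|\le\sum_k\lambda_{n,k}\sqrt{h(p_k)}\le\int_0^1\sqrt h\le\delta. \tag{3.5}$$

If the algorithm stops, the residuals for $n\le K$ are at most $3\delta$. For $n>K$, Lemma 2.1 gives $\|W_nx_j-W_Kx_j\|\le4p_{K+1}<4\delta$. So the output is an $\varepsilon$-solution.

Suppose that it does not stop at stage $j$. After Step 3, put
$$r=\|y_{n,0}-x_j\|,\qquad v=\Big(\sum_k\lambda_{n,k}\|x_{n,k}-x_j\|^2\Big)^{1/2}.$$
If the row was not refreshed in Step 3, then $r>2\delta$ and $v\le\delta$. If it was, then $v=0$, and $r>\delta$ by (3.5). By Step 4 and Minkowski's inequality, $\|y_{n,0}-x_{j+1}\|\le v+\|x_j-x_{j+1}\|$. Hence
$$\|x_{j+1}-x_j\|\ge(r-v)/2>\delta/2.$$
By (3.4), this happens at most $4/\delta^2$ times.

Step 1 refreshes each entry at most $1+1/h_k\le3/h(p_k)$ times, which proves (3.1). For (3.2), take
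$$h(p)=\min\Big\{1,\frac{\delta^2}{p(2+\log(1/p))^2}\Big\}.$$
This function is nonincreasing and $\int_0^1h\le\delta^2/2$, so it is an allowed choice. Step 3 then never refreshes a row, and the last term in (3.1) can be dropped. □

We now come to the lower bounds for (1.2).

**Theorem 3.3.** *Let $\dim H=\infty$ and $K=K(100\varepsilon)\ge2$. Every $\varepsilon$-method for (1.2) satisfies the following bounds, even if it is only required to work for $T=I$.*

(a) *For $2\le k\le K$, we have $N_k>\dfrac{p_1p_k}{10^4\varepsilon^2}-1$.*

(b) *There is one normalized instance on which the method evaluates each $T_k$, $2\le k<K$, more than $(K-k)/2$ times. In particular, $N\ge(K-1)(K-2)/4$.*

*Proof.* Write $H=H_0\oplus\mathbb R$.

(a) We let $T_k$ send a small signal to $T_1$. On receiving it, $T_1$ imposes a lower bound on the norm. This nonconvex constraint forces a contraction only of the order of the square of the signal, which allows a long chain (2.3) to be hidden in $T_k$.

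Suppose that $N_k+1\le p_1p_k/(10^4\varepsilon^2)$. Let $C=\{(v,t):\|v\|\le1,\ 0\le t\le1\}$ and $g(v)=(\frac12-\|v\|)_+$. Define $T_1:C\to C$ by
$$T_1(v,t)=\Big(\Big(1-\frac{t^2}8\Big)v,\ \frac{t\,g(v)}4\Big).$$
Consider a segment whose two components have speeds $\alpha$ and $\beta$, and put $\rho=1-t^2/8$. Almost everywhere, the squared speed of its image is at most
$$\Big(\rho\alpha+\frac{t\beta}4\Big)^2+\frac1{16}\Big(t\alpha+\frac\beta2\Big)^2\le\Big(\rho\alpha^2+\frac{\beta^2}2\Big)+\Big(\frac{t^2\alpha^2}8+\frac{\beta^2}{32}\Big)\le\alpha^2+\beta^2.$$
Thus $T_1$ is nonexpansive.

Put
$$n=16(N_k+1),\qquad a=\frac4{5\sqrt n},\qquad \sigma=\frac{40\varepsilon}{p_k}\le\frac25,\qquad \kappa=\frac{p_k}{p_1}.$$
Let $S$ be a mapping (2.3) with $b=0$ and $\theta=P_{[0,a]}$, so that $\|Sv\|\le4/5$. Set $T_k(v,t)=(Sv,\sigma)$, and let all the remaining mappings be the identity. Then $W_m=W_1$ for $m<k$, and
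$$W_m=(1-p_1)I+p_1T_1\big((1-\kappa)I+\kappa T_k\big)\qquad(m\ge k).$$

We first check that this instance is normalized. Define $\gamma>0$ by $(1+\kappa\gamma)(1-\kappa^2\sigma^2/8)=1$. Then $\gamma\le\kappa\sigma^2/7$, so
$$n\gamma\le\frac{16\cdot1600}{7\cdot10^4}<\frac38.$$
The vector $v^*=a\sum_{i=1}^n(1+\gamma)^{-i}e_i$ satisfies
$$Sv^*=(1+\gamma)v^*,\qquad \tfrac45\ge\|v^*\|\ge\tfrac45(1-n\gamma)>\tfrac12.$$
For $x^*=(v^*,0)$ we therefore have $T_1x^*=x^*$ and
$$T_1\big((1-\kappa)x^*+\kappa T_kx^*\big)=T_1\big((1+\kappa\gamma)v^*,\kappa\sigma\big)=x^*.$$
So $x^*$ solves (1.2). All the points in (2.2) lie on the segment from $x^*$ to $T_kx^*$, which is in the unit ball.

Now answer the queries to $S$ by Lemma 2.3, and let $(v,t)$ be the output. We may arrange that $\langle v,e_i\rangle=0$ for $i>N_k$. Then $\|Sv\|\le a\sqrt{N_k+1}=1/5$. Put $u=(1-\kappa)v+\kappa Sv$ and $t'=(1-\kappa)t+\kappa\sigma$. The first component of the residual of $W_k$ gives
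$$\varepsilon\ge p_1(\|v\|-\|u\|)\ge p_k(\|v\|-\|Sv\|).$$
Hence $\|v\|\le1/4$, $\|u\|\le1/4$, and $g(u)\ge1/4$.

The second component of the residual of $W_1$ gives $\frac78p_1t\le\varepsilon$. The second component of the residual of $W_k$ therefore has absolute value at least
$$\frac{p_1t'g(u)}4-p_1t\ge\frac{p_k\sigma}{16}-\frac87\varepsilon=\Big(\frac52-\frac87\Big)\varepsilon>\varepsilon.$$
This is a contradiction.

(b) Here the mappings $W_n$ pass linearly independent vectors through $T_k$. If the method leaves many of them unexamined, one can be used to change the solution.

Let $C=H$, $a=2\varepsilon/p_1$, and $[t]=P_{[-a,a]}t$. Choose orthonormal $e_2,\dots,e_K\in H_0$, and put $e_1=0$ and $e_j=e_K$ for $j>K$. Define
$$T_1(v,t)=(0,[t]),\qquad T_j(v,t)=\Big(v+\frac{8\varepsilon}{p_j}(e_j-e_{j-1}),\,t\Big)\quad(j\ge2).$$
Induction gives
$$U_{n,j+1}(v,t)=\Big(v+\frac{8\varepsilon}{p_j}(e_n-e_j),\,t\Big)\qquad(1\le j\le n). \tag{3.6}$$
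This instance is normalized, with $x^*=0$. Run the method on it, and let $\bar x=(\bar v,\bar t)$ be the output. The residual of $W_1$ shows that $p_1\|\bar v\|\le\varepsilon$.

Suppose that some $T_k$ with $2\le k<K$ was evaluated at most $(K-k)/2$ times. Let $E$ be the span of the first components of these queries, and let $P$ be the orthogonal projection onto the span of $e_{k+1},\dots,e_K$. Then
$$\sum_{n=k+1}^K\operatorname{dist}(e_n-e_k,E)^2\ge\sum_{n=k+1}^K\operatorname{dist}(e_n,PE)^2=K-k-\dim PE\ge\frac{K-k}2.$$
So there are $n\in\{k+1,\dots,K\}$ and a unit vector $d\perp E$ with $\langle e_n-e_k,d\rangle\ge1/\sqrt2$.

Choose a unit vector $f\in H_0$ orthogonal to $d$, to $\bar v$, to all the $e_j$, and to the first components of all queries. Let $O$ be the linear isometry which exchanges $d$ and $f$ and fixes their orthogonal complement. We form two new instances, one for each sign, by replacing $T_k$ and $T_1$ with
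$$T_k'(v,t)=T_k(Ov,t),\qquad T_1^\pm(v,t)=\big(0,\ \pm[\max\{\pm t,\langle v,f\rangle-a\}]\big).$$
These mappings are nonexpansive and agree with the old ones at all queried points. So the method returns $\bar x$ on both new instances.

The point $x^*=(0,\pm a)$ is fixed by all the $W$-mappings of the corresponding instance. For $2\le j\le K$, the first components of the points $T_jU_{m,j+1}x^*$ of that instance have norm at most $16\sqrt2\,\varepsilon/p_K<1/2$. For all other $j$ they vanish. As $a\le1/50$, both instances are normalized.

In both instances, (3.6) remains valid for $j=k$. Hence the first component of $U_{n,2}\bar x$ has inner product with $f$ equal to
$$\frac{p_k\langle\bar v,d\rangle+8\varepsilon\langle e_n-e_k,d\rangle}{p_1}\ge\frac{(4\sqrt2-1)\varepsilon}{p_1}>2a.$$
Thus $T_1^\pm U_{n,2}\bar x=(0,\pm a)$. The residual of $W_n$ now gives $p_1|\bar t\mp a|\le\varepsilon$ for both signs, which is impossible because $p_1a=2\varepsilon$. □

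We turn to the limit problem (1.4). The analysis of the next algorithm compares every query with the final point, an idea used for one mapping in [7].

**Algorithm 3.4.** Let $0<\eta\le1/4$ and $\mu=\varepsilon/(2+4\eta)$. Take $K$ and $\tau^0,\dots,\tau^J$ from Lemma 2.5. Extend each $T_k$, $k\ge1$, to $H$ as $T_kP_C$.

For $z=(x,y_0,\dots,y_K)\in H^{K+2}$, put $y_{K+1}=0$ and define $a_k,b_k\in\mathbb R^{K+2}$ by
$$a_k^\top z=u_k=\xi_{k+1}y_{k+1}+(1-\xi_{k+1})x,\qquad b_k^\top z=y_k\qquad(0\le k\le K).$$
For $m\in\mathbb R^{K+1}$, define the symmetric matrix $M_m$ by
$$M_m[z]=\mu(\|y_0\|^2-\|x\|^2)-\|x-y_0\|^2+\sum_{k=0}^Km_k(\|y_k\|^2-\|u_k\|^2). \tag{3.7}$$

1. Start with $c=0\in H^{K+2}$ and $m=m(\tau^0)$.
2. For $l=1,\dots,J$, and within each $l$ for $k=K,\dots,0$, put $\nu=m_k(\tau^l)-m_k$. If $\nu>0$, first increase $m_k$ by $\nu$, and then replace $c$ by
$$c+\nu(M_m^{-1}b_k)\otimes\big(T_k(a_k^\top c)-b_k^\top c\big).$$
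3. Let $x$ be the first component of $c$. Compute $y_k=T_ku_k$ for $k=K,\dots,0$, and return $y_0$.

**Theorem 3.5.** (a) *For each $\zeta>0$ there are $\eta$ and $L$, depending only on $\zeta$, such that Algorithm 3.4 is an $\varepsilon$-method for (1.4) with*
$$N_k\le(2+\zeta)\frac{p_k}\varepsilon+L\quad\text{for all }k,\qquad N_k=0\quad\text{if }p_k<\varepsilon/L.$$

(b) *Let $\dim H=\infty$, and let $\mathcal I$ be a nonempty finite set of positive integers. In the worst case, every $\varepsilon$-method for (1.4) makes at least*
$$\sum_{k\in\mathcal I}\Big(\frac{2p_k}\varepsilon-1\Big)$$
*evaluations of the mappings $T_k$, $k\in\mathcal I$. This holds even if $T=I$ and the $T_k$ have a common fixed point.*

*Proof.* (a) The counts follow from Lemma 2.5(iii) when $\eta$ is small, since Step 3 adds one evaluation of each retained mapping. It remains to show that the algorithm is well defined and returns an $\varepsilon$-solution. Put $q=p_{K+1}<\eta^2\mu$.

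We first show that Lemma 2.4 applies to every update. For $g,h>0$ we have
$$\frac{\|Y\|^2}g+\frac{\|X\|^2}h-\frac{\|X+Y\|^2}{g+h}=\frac{gh}{g+h}\Big\|\frac Yg-\frac Xh\Big\|^2.$$
For $i<K$, take $Y=p_{i+1}y_{i+1}$, $X=\lambda_ix$, $g=\sum_{j=i+1}^K\lambda_j/\tau_j$, and $h=\lambda_i/\tau_i$. Since $X+Y=p_iu_i$, we obtain
$$m_{i+1}(\tau)\|y_{i+1}\|^2-m_i(\tau)\|u_i\|^2=\omega_i\|y_{i+1}-\kappa_ix\|^2-\lambda_i\tau_i\|x\|^2 \tag{3.8}$$
with some $\omega_i>0$ and $\kappa_i\in\mathbb R$. Also $m_K(\tau)\|u_K\|^2=\lambda_K\tau_K\|x\|^2$.

Consider the update $(l,k)$. Let $M$ and $M_+$ be the matrices before and after it, and let $M_-=M-\nu a_ka_k^\top$. Use the preceding identities with $\tau^{l-1}$ for $i<k$ and with $\tau^l$ for $i\ge k$. This gives
$$M_-[z]=A\|y_0\|^2-B\|x\|^2-\|x-y_0\|^2+\sum_{i<K}\omega_i\|y_{i+1}-\kappa_ix\|^2, \tag{3.9}$$
where $A=A(\tau^{l-1})$ and $0<B\le B(\tau^l)$.

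The first three terms are a quadratic form in $(x,y_0)$ with determinant $AB(1/A-1/B-1)$. This is negative by Lemma 2.5(ii). Thus $M_-$ has one negative and $K+1$ positive eigenvalues.

The matrix $M_+=M_-+\nu b_kb_k^\top$ therefore has at least $K+1$ positive eigenvalues. It also has a negative one. Indeed, the scalar vector with $x=1$ and $y_i=u_i$ for all $i$ has $y_0=1-q$, and (3.7) is negative there for every $m$. So both determinants are negative, and Lemma 2.4 applies.

Let $z=(x,y_0,\dots,y_K)$ be the vector computed in Step 3. It satisfies $b_k^\top z=T_k(a_k^\top z)$ for all $k$. Hence, for the final $c$,
$$M_{m(\tau^0)}[z]\ge M_{m(\tau^J)}[z-c]\ge0. \tag{3.10}$$
For the second inequality, note that $M_{m(\tau^J)}$ has the form (3.9) with $A=A(\tau^J)\ge1$, and that the first component of $z-c$ is zero.

It remains to derive the residual bound from (3.10). Put $r=\|x-y_0\|$, $d=\|x-x^*\|$, and $y_k^*=T_kU_{\infty,k+1}x^*$. Then $y_0^*=x^*$ and $\|y_k^*\|\le1$. Backward induction from $k=K+1$ gives
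$$\|y_k-y_k^*\|\le\frac q{p_k}+\Big(1-\frac q{p_k}\Big)d.$$
It follows that $\|y_k\|^2\le4(1+d^2)$ and $\|y_0-x^*\|^2\le q+(1-q)d^2$. Consequently,
$$\|y_0\|^2-\|x\|^2=\|y_0-x^*\|^2-d^2+2\langle y_0-x,x^*\rangle\le q(1-d^2)+2r.$$
Inserting these bounds and Lemma 2.5(i) into (3.10), we get
$$0\le\mu q(1-d^2)+2\mu r-r^2+\tfrac12\mu q(1+d^2).$$
Hence
$$(r-\mu)^2+\tfrac12\mu qd^2\le\mu^2+\tfrac32\mu q\le(1+\eta)^2\mu^2.$$
Thus $r\le(2+\eta)\mu$ and $qd\le\sqrt2(1+\eta)\eta\mu\le2\eta\mu$.

The computation of $y_0$ differs from that of $P_FWx$ only in that $T_{K+1}U_{\infty,K+2}x$ is replaced by $0$. So $\|y_0-P_FWx\|\le q(1+d)\le3\eta\mu$, and
$$\|y_0-P_FWy_0\|\le3\eta\mu+r\le(2+4\eta)\mu=\varepsilon.$$

(b) Let $N_{\mathcal I}$ be the worst-case number in question, and put $c=(N_{\mathcal I}+|\mathcal I|)^{-1/2}$. Write $C=H=\bigoplus_{k\in\mathcal I}H_k$ with infinite-dimensional summands.

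For $k\notin\mathcal I$, let $T_k=I$. For $k\in\mathcal I$, let $T_k$ be the identity on the other summands and a mapping $S_k$ of the form (2.3) on $H_k$, with $a=2c$, $b=1$, and $\theta(t)=t$. Then $I-W$ acts on $H_k$ as $p_k(I-S_k)$.

Answer the queries by Lemma 2.3, and let $(v_k)$ be the output. Choose the length $n_k$ of the $k$th chain to be one more than the number of evaluations of $T_k$, with $v_k\perp e_{k,n_k}$. Then $\sum_kn_k\le c^{-2}$. The point $x^*=c\sum_{k,i}e_{k,i}$ is a common fixed point of norm at most one, so the instance is normalized.

By telescoping, $\sum_i\langle v_k-S_kv_k,e_{k,i}\rangle=-2c$. Two applications of the Cauchy–Schwarz inequality now give
$$\varepsilon^2\ge\sum_{k\in\mathcal I}\frac{4c^2p_k^2}{n_k}\ge4c^4\Big(\sum_{k\in\mathcal I}p_k\Big)^2.$$
Therefore $N_{\mathcal I}+|\mathcal I|\ge(2/\varepsilon)\sum_{k\in\mathcal I}p_k$. □

**Remark 3.6.** If $C$ lies in the unit ball, Algorithm 3.4 has a version that uses $T$ in place of $P_F$. Given $\alpha\in(0,1)$, replace $T_0$, $\xi_1$, and $\varepsilon$ by $TP_C$, $\alpha\xi_1$, and $\alpha\varepsilon$. The proof needs only a fixed point of $T(\alpha W+(1-\alpha)I)$, which exists by Browder's theorem. The bounds on $N_k$ are unchanged.

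The output $x$ satisfies $\|x-Tu\|\le\alpha\varepsilon$, where $u=x+\alpha(Wx-x)$. For $y\in F$ this gives $\|x-y\|^2-\|u-y\|^2\le4\alpha\varepsilon$. Hence
$$\|x-Tx\|\le\alpha(2+\varepsilon),\qquad\langle Wx-x,y-x\rangle\le2(\varepsilon+\alpha),\quad\forall y\in F.$$
No error bound on $T$ is used.

Finally, let $\mathcal N(\varepsilon)$ and $\mathcal N_\infty(\varepsilon)$ be the least values of $N$ among $\varepsilon$-methods for (1.2) and (1.4), respectively.

**Corollary 3.7.** *Let $\dim H=\infty$, fix the weights, and let $\varepsilon\to0$. The implied constants below may depend on the weights.*

(i) *If $\sup_k\xi_k<1$, then*
$$\mathcal N_\infty(\varepsilon)\sim\frac2\varepsilon\sum_{k=1}^\infty p_k,\qquad \frac1{\varepsilon^2}\lesssim\mathcal N(\varepsilon)\lesssim\frac{\log(1/\varepsilon)}{\varepsilon^2}.$$

(ii) *If $p_k\asymp k^{-s}$ with $0<s<1/2$, then*
$$\mathcal N_\infty(\varepsilon)\asymp\varepsilon^{-1/s},\qquad\mathcal N(\varepsilon)\asymp\varepsilon^{-2/s}.$$

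(iii) *If $\sum_kp_k<\infty$, or if $p_k\asymp k^{-s}$ with $0<s<1$, then $\mathcal N(\varepsilon)\gtrsim\mathcal N_\infty(\varepsilon)^2$.*

*Proof.* If $\sum_kp_k<\infty$, then $\delta K(\delta)\to0$ as $\delta\to0$. So Theorem 3.5 gives $\mathcal N_\infty\sim(2/\varepsilon)\sum_{k\ge1}p_k$. Theorem 3.3(a) with $k=2$ gives $\mathcal N\gtrsim\varepsilon^{-2}$.

If $p_k\asymp k^{-s}$ with $0<s<1$, then $K(\delta)\asymp\delta^{-1/s}$ and $\sum_{k\le K(\delta)}p_k\asymp\delta K(\delta)$. So Theorem 3.5 gives $\mathcal N_\infty\asymp\varepsilon^{-1/s}$, and Theorem 3.3(b) gives $\mathcal N\gtrsim\varepsilon^{-2/s}$.

Only the upper bounds on $\mathcal N$ remain. In (i), sum (3.2) over $k$, using $K=O(\log(1/\varepsilon))$ and $\sum_kp_k(2+\log(1/p_k))^2<\infty$.

In (ii), choose $\vartheta\in(0,1)$ with $2s(1+\vartheta)<1$, and take $h(p)=\vartheta^2(1+p/\delta)^{-2-2\vartheta}$ in Algorithm 3.1. Then $\int_0^1\sqrt h\le\delta$, and (3.1) gives
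$$N\lesssim K\sum_{k=1}^K\Big(\frac Kk\Big)^{2s(1+\vartheta)}+\frac K{\delta^2}\lesssim K^2\asymp\varepsilon^{-2/s}.\qquad\square$$

**Remark 3.8.** We have not closed the logarithmic gap in (i) or determined the order of $\mathcal N$ for $s\ge1/2$. The results concern residuals of deterministic methods. They make no claim about randomized methods or about the distance to the solution selected by $Q$.
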